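\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cdl}{\mathsf{CDL}}
\newcommand{\ece}{\mathsf{ECE}}
\newcommand{\thr}{\mathsf{thr}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\tv}{\mathsf{TV}}
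\newcommand{\ntest}{n^{\mathrm{test}}}
\newcommand{\naud}{n^{\mathrm{aud}}}
\newcommand{\hJ}{\widehat{J}}

\title{Local VC Dimension and the Sample Complexity of\\ Calibration for Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration decision loss $\cdl_\K$ of a predictor is the largest reduction in any bounded proper loss that a post-processing from a class $\K$ can achieve. Gopalan, Stavropoulos, Talwar and Tankala showed that testing or auditing $\cdl_\K$ at threshold $\alpha$ with gap $\eps$ takes between $\Omega(\sqrt d)$ and $\tilde O(d/\eps^2)$ samples, where $d$ is the VC dimension of the thresholds of $\K$.

We improve both bounds using the \emph{local VC dimension} $d_w$, the size of the largest shattered set of diameter at most $w$. The following results hold for $\alpha\le 1/8$.
\begin{itemize}
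\item \textbf{Characterization for every class.} For every valid class $\K$ and every $\eps\le\alpha/2$, testing takes $\tilde\Theta(d_\alpha/\eps^2)$ samples and auditing takes $\tilde\Theta(d_\eps/\eps^2)$ samples, where the hidden factors are polylogarithmic in $d$. For histogram post-processings, the two complexities can differ by a factor of nearly $1/\eps$.
\item \textbf{The worst case.} Over classes of dimension $O(d)$, the worst-case complexity of both tasks is $\Theta(d/\eps^2)$, with no logarithmic factor.
\item \textbf{Auditing without tolerance.} If only perfectly calibrated predictors must be accepted, every class still requires $\Omega(d^{2/3})$ samples. For constant $\alpha$, every rate between $d^{2/3}$ and $d$ occurs, and generalized monotone functions have exponent $4/5$.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A predictor announces a probability $p\in[0,1]$ for a binary outcome $y$, and a decision maker acts as if $p$ were correct. If the predictor is calibrated, meaning that $\E[y\mid p]=p$, then no decision maker gains by replacing $p$ with some $\kappa(p)$ before acting. The largest such gain is therefore a natural measure of miscalibration. Hu and Wu \cite{HW24}, following \cite{KLST23}, introduced this measure and named it the \emph{calibration decision loss}. This paper asks how many pairs $(p,y)$ one must see to learn whether it is small.

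\subsection{Calibration Decision Loss From Samples}

No finite sample suffices when $\kappa$ is arbitrary. Rossellini et al.\ \cite{RSB25} showed that the gain from monotone $\kappa$ is bounded by a quantity that is easy to estimate. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT25} then developed a general theory in which $\kappa$ ranges over a class $\K$, giving a measure $\cdl_\K$. They defined two tasks. A \emph{tester} must reject when $\cdl_\K>\alpha$ and accept when $\cdl_\K\le\beta$. An \emph{auditor} must reject in the same case, but is only obliged to accept when the expected calibration error is at most $\beta/2$.

Let $d$ be the VC dimension of the thresholds of functions in $\K$, and let $\eps=\alpha-\beta$. The sample complexity theorem of \cite[Theorem 4.1]{GSTT25} says that $O(d\log(1/\eps)/\eps^2)$ samples suffice for both tasks, and that $\Omega(\sqrt d)$ samples are necessary already for $(\alpha,\beta)=(1/8,0)$. This identifies the classes for which finitely many samples suffice. It leaves a quadratic gap in $d$, and it does not determine the dependence on $\alpha$ and $\eps$.

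Faster rates are known for binned predictions. The online algorithm of \cite{HW24} exploits the fact that errors in bins far from a decision threshold cause little regret. Bairaktari, Hu, Nguyen and Ullman \cite{BHNU26} define a soft-binned variant of $\cdl$, whose bin width is matched to the value of the measure, and estimate it to within $\tilde O(n^{-1/2})$ from $n$ samples. These are the closest precedents for our upper bounds. They concern particular binning schemes rather than $\cdl_\K$ for a given class.

\subsection{Related Problems in Distribution Testing}

In distribution testing, the sample complexity depends strongly on whether the algorithm must be \emph{tolerant}, that is, accept inputs that are only close to the null hypothesis. At constant accuracy, deciding whether two distributions on $k$ points are equal takes $\Theta(k^{2/3})$ samples \cite{CDVV14}, while estimating their distance takes $\Theta(k/\log k)$ \cite{VV11}; see also \cite{JHW18,CJKL22}. If distance is measured using $k$ intervals on the line, testing equality takes $\Theta(k^{4/5})$ samples \cite{DKN15}. Blais, Ferreira Pinto and Harms \cite{BFH21} prove lower bounds nearly linear in the VC dimension for distribution-free tolerant testing of Boolean functions, and Bun, Desai and Ferreira Pinto \cite{BDF26} study identity testing against a class of distinguishers. Lee et al.\ \cite{LHHD23} reduce calibration testing to two-sample testing.

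These results suggest that tolerant testing of $\cdl_\K$ should always take about $d/\eps^2$ samples. This turns out to be false. A point $p$ of the domain is also a claim about the mean of $y$, so the positions of the shattered points matter.

\paragraph{Our work.} We address three questions.
\begin{enumerate}
\item \textbf{The governing parameter.} Which property of $\K$ determines the sample complexity, including its dependence on $\alpha$ and $\eps$?
\item \textbf{Testing versus auditing.} Does the weaker guarantee of an auditor ever save samples?
\item \textbf{The quadratic gap.} Can either of the bounds $\sqrt d$ and $d$ be attained?
\end{enumerate}
For tolerant algorithms, the governing parameter is the number of points that $\K$ can shatter inside a short window. The window has width $\alpha$ for testing and width $\eps$ for auditing, and so auditing can be polynomially cheaper. The bound $d$ is attained by some classes even without tolerance. The bound $\sqrt d$ is never attained.

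\section{Overview of Our Results}

\subsection{Definitions}

We use the framework of \cite{GSTT25}. Throughout, $J$ is a distribution of pairs $(p,y)\in[0,1]\times\{0,1\}$, and $[x]_a^b=\min\{b,\max\{a,x\}\}$.

\paragraph{Losses and post-processings.} A loss $\ell:[0,1]\times\{0,1\}\to\R$ is \emph{proper} if, for every $q$, the expectation $\E_{y\sim\Ber(q)}[\ell(p,y)]$ is minimized at $p=q$. Let $\mathcal L^*$ consist of the proper losses with $|\ell(p,1)-\ell(p,0)|\le1$ for all $p$. A class $\K$ of functions $[0,1]\to[0,1]$ is \emph{valid} if it contains the identity and, along with each $\kappa$, all the translates
\[
\kappa_{s,t}(p)=\bigl[\kappa([p+s]_0^1)+t\bigr]_0^1,\qquad s,t\in\R.
\]
We view the thresholds of $\K$ as sets:
\[
\thr(\K)=\bigl\{\{p\in[0,1]:\kappa(p)\ge1/2\}\ :\ \kappa\in\K\bigr\}.
\]
The calibration decision loss and the expected calibration error are
\[
\cdl_\K(J)=\sup_{\ell\in\mathcal L^*,\,\kappa\in\K}\E\bigl[\ell(p,y)-\ell(\kappa(p),y)\bigr],
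\qquad
\ece(J)=\E\bigl|\E[y\mid p]-p\bigr|.
\]

\begin{definition}[Testers and Auditors \cite{GSTT25}]
Let $0\le\beta<\alpha$, and consider an algorithm that receives i.i.d.\ samples from $J$ and rejects with probability at least $2/3$ whenever $\cdl_\K(J)>\alpha$. It is an \emph{$(\alpha,\beta)$-tester} if it accepts with probability at least $2/3$ whenever $\cdl_\K(J)\le\beta$. It is an \emph{$(\alpha,\beta)$-auditor} if it does so whenever $\ece(J)\le\beta/2$. We write $\ntest_\K(\alpha,\beta)$ and $\naud_\K(\alpha,\beta)$ for the smallest possible sample sizes.
\end{definition}

Since $\cdl_\K\le2\,\ece$, we always have $\naud_\K\le\ntest_\K$.

\paragraph{Local dimension.} Our bounds use the following refinement of VC dimension.

\begin{definition}[Local VC Dimension]
For $w>0$, let $d_w=d_w(\K)$ be the largest size of a set of diameter at most $w$ that is shattered by $\thr(\K)$. Thus $d=d_1$ is the VC dimension of $\thr(\K)$. We assume that $d<\infty$, and we put
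\[
\Lambda_w=1+\lceil\log_2(d/d_w)\rceil.
\]
\end{definition}

For $w\le1$ we have $wd/2\le d_w\le d$. The examples below show that both extremes occur, up to constants.

\paragraph{Three families of classes.} Let $\M_+$ be the class of nondecreasing post-processings. The \emph{generalized monotone} class $\M_r$ of \cite{GSTT25} consists of the post-processings all of whose superlevel sets are unions of at most $r$ intervals.

The other two families are binned. A \emph{binned function} with table $f:\{0,\dots,K-1\}\to[0,1]$ and width $h>0$ is a function of the form
\[
p\mapsto f\Bigl(\bigl[\lfloor(p-s)/h\rfloor\bigr]_a^b\Bigr),
\]
where $s\in\R$ and $0\le a\le b<K$ are integers.
\begin{itemize}
\item For $h\le1/k$, the \emph{histogram class} $\Hist_{k,h}$ consists of $\M_+$ and all binned functions of width $h$ with tables of length $k$. The class $\Hist_k=\Hist_{k,1/k}$ contains every recalibration by $k$ equal-width bins.
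\item For $z\in\{0,1\}^k$ and $0\le i<2^k$, let $\chi_z(i)=(-1)^{\langle z,i\rangle}$, with $i$ written in binary. The \emph{parity class} $\Par_k$ consists of $\M_+$ and all binned functions, of any width, whose table is $g\circ\chi_z$ for some $z$ and some $g:\{\pm1\}\to[0,1]$.
\end{itemize}
All of these classes are valid. By Proposition~\ref{prop:classes}, for $w\le1$,
\begin{equation}\label{eq:dims}
d_w(\M_r)=2r,\qquad d_w(\Hist_{k,h})=\Theta(\min\{k,1+w/h\}),\qquad d_w(\Par_k)=\Theta(k).
\end{equation}

\subsection{Testing and Auditing}

Our main result determines both sample complexities for each valid class.

\begin{theorem}[Sample Complexity, Simplified Version of Theorem~\ref{thm:main}]\label{thm:intro}
Let $\K$ be a valid class, $\alpha\le1/8$ and $0<\eps\le\alpha/2$. Then
\begin{align*}
\frac{d_\alpha}{\eps^2\log(2d_\alpha)}\ &\lesssim\ \ntest_\K(\alpha,\alpha-\eps)\ \lesssim\ \frac{d_\alpha\Lambda_\alpha^3}{\eps^2},\\
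\frac{d_\eps}{\eps^2\log(2d_\eps)}\ &\lesssim\ \naud_\K(\alpha,\alpha-\eps)\ \lesssim\ \frac{d_\eps\Lambda_\eps^2}{\eps^2}.
\end{align*}
The implied constants are absolute, and both upper bounds are $O(d/\eps^2)$.
\end{theorem}

Together with \eqref{eq:dims}, the theorem has the following consequences.
\begin{itemize}
\item For constant $\alpha$, testing requires $\Omega(d/(\eps^2\log(2d)))$ samples for every class. This closes the quadratic gap up to one logarithm.
\item For $\M_r$, both tasks take between $\Omega(r/(\eps^2\log(2r)))$ and $O(r/\eps^2)$ samples.
\item For $\Hist_k$, testing takes $\tilde\Theta((1+\alpha k)/\eps^2)$ samples and auditing takes $\tilde\Theta(k/\eps+1/\eps^2)$, where the tildes hide powers of $\log(2k)$. The upper bound of \cite{GSTT25} is $\tilde O(k/\eps^2)$ for both.
\item Taking $\alpha=1/8$ and $k=\lceil1/\eps\rceil$ in the last item, testing takes $\tilde\Theta(\eps^{-3})$ samples and auditing takes $\tilde\Theta(\eps^{-2})$.
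\end{itemize}

\paragraph{Proof sketch.} The algorithm is the one in \cite{GSTT25}: compute $\cdl_\K$ of the empirical distribution and compare it with a cutoff. Only the analysis changes. It is enough to consider a decision maker who compares $p$ with a threshold $v$, so that a post-processing reverses her decision on some set of predictions. Compared with what the calibration error permits, a reversal at $p$ costs her $|p-v|$. When $\ece$ is small, this cost absorbs most of the sampling noise at distances beyond $\eps$ from $v$.

A tester only knows that $\cdl_\K\le\alpha$, which gives no control on $\ece$. Here we use validity to cut a post-processing into pieces and to judge each piece against a threshold next to it. This shows that the total cost paid by any profitable post-processing is $\tilde O(\alpha)$. We can afford to spend about an $\eps/\alpha$ fraction of that cost on noise, which handles distances beyond $\alpha$.

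For the lower bounds, we move a short shattered set next to $1/2$ and give its points random biases from one of two priors with matching moments. An extra atom at $1/2$ raises $\cdl_\K$ to the required level and also fixes the maximizing threshold $v$. A tester's instance can have width about $\alpha$ before some other threshold becomes competitive. An auditor's instance can only have width about $\eps$, because the width adds directly to $\ece$.

\subsection{The Worst Case and Auditing Without Tolerance}

As a function of $d$ alone, our upper bound is optimal for every tolerance, including $\beta=0$.

\begin{theorem}[The Worst Case]\label{thm:worst}
Let $k\ge1$ and $0\le\beta<\alpha\le1/8$. The class $\Par_k$ has $d=\Theta(k)$, and both $\ntest_{\Par_k}(\alpha,\beta)$ and $\naud_{\Par_k}(\alpha,\beta)$ are $\Theta(k/(\alpha-\beta)^2)$.
\end{theorem}

The lower bound of \cite{GSTT25} is proved for $\beta=0$, a case that Theorem~\ref{thm:intro} excludes. In that case we raise its exponent from $1/2$ to $2/3$, which is best possible.

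\begin{theorem}[No Tolerance, Simplified Version of Theorem~\ref{thm:zero} and Corollary~\ref{cor:range}]
Every valid class satisfies $d^{2/3}\lesssim\naud_\K(1/8,0)\lesssim d$, and every rate in this range is attained up to constants by some valid class. For a sufficiently small constant $\alpha$, we have $\naud_{\M_r}(\alpha,0)=\Theta(r^{4/5})$.
\end{theorem}

The exponents $2/3$ and $4/5$ come from \cite{CDVV14} and \cite{DKN15}, through reductions to and from two-sample testing.

\subsection*{Summary}

When $\beta$ is at least a constant fraction of $\alpha$, local VC dimension determines the cost of testing and of auditing up to polylogarithmic factors. When $\beta=0$, the VC dimension cannot determine the cost, and we find the exact range of possibilities at constant accuracy. Two questions remain open: the optimal powers of $\Lambda_w$ in Theorem~\ref{thm:intro}, and the behavior of a given class such as $\M_r$ in the range $0<\beta\ll\alpha$. Our results concern sample size; we do not study running time.

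\section{Preliminaries}\label{sec:prelim}

The two lemmas in this section are proved in Appendix~\ref{app:prelim}.

\paragraph{Notation.} The symbols $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ hide absolute constants. Intervals may be open, closed or half-open. We write $\mu$ for the distribution of $p$ under $J$, and $\hJ$ for the empirical distribution of $n$ independent samples from $J$. Total variation distance is denoted by $\tv$. Post-processings are Borel functions, and we make the usual measurability assumption for suprema over VC classes.

\paragraph{Valid classes.} We use validity through the following properties. The truncation in item 2 and the shift in item 3 both appear in \cite{GSTT25}.

\begin{lemma}[Closure Properties]\label{lem:closure}
Let $\K$ be valid.
\begin{enumerate}
\item $\thr(\K)$ contains $\emptyset$ and every interval $[a,1]\subseteq[0,1]$.
\item If $S\in\thr(\K)$ and $0\le a<b\le1$ satisfy $a\notin S$ and $b\in S$, then $\thr(\K)$ contains $S^{a,b}=(S\cap[a,b])\cup[b,1]$.
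\item If $X$ is shattered by $\thr(\K)$ and $X+s\subseteq[0,1]$, then $X+s$ is shattered.
\item For $0<w\le w'$, we have $1\le d_w\le d_{w'}\le\lceil w'/w\rceil d_w$.
\end{enumerate}
\end{lemma}

\paragraph{Gains.} For sets $A,S$ and a threshold $v\in(0,1]$, define
\[
\Delta_J(A)=\E_J[\one_A(p)(y-p)],\qquad
G_J(S,v)=\E_J\bigl[(\one_S(p)-\one[p\ge v])(y-v)\bigr].
\]
The second quantity is the gain from acting on the event $p\in S$ in place of the event $p\ge v$. The reduction to V-shaped losses in \cite{KLST23,GSTT25} can be written as follows.

\begin{lemma}[Gain Formula]\label{lem:gain}
For every valid $\K$ and every $J$,
\[
\cdl_\K(J)=2\sup_{S\in\thr(\K),\,v\in(0,1]}G_J(S,v).
\]
Moreover, $G_J(S,v)\le\Delta_J(S)-\Delta_J([v,1])\le\ece(J)$.
\end{lemma}

\paragraph{Results from earlier work.} We need a relative form of uniform convergence.

\begin{theorem}[Li, Long and Srinivasan \cite{LLS01}]\label{thm:lls}
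There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a class of sets of VC dimension at most $D$, where $D\ge1$, and let $\lambda,\nu,\delta\in(0,1/2]$. Let $\widehat P$ be the empirical distribution of
\[
n\ge C\,\frac{D\log(1/\nu)+\log(1/\delta)}{\lambda^2\nu}
\]
independent samples from a distribution $P$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $|\widehat P(A)-P(A)|\le\lambda(P(A)+\nu)$.\footnote{The original statement bounds $|\widehat P(A)-P(A)|/(\widehat P(A)+P(A)+\nu)$. A bound of $\lambda/3$ on that ratio implies the form given here.}
\end{theorem}

The next theorem is used only in Section~\ref{sec:zero}. For distributions $P,Q$ on an interval, let $\|P-Q\|_{\mathcal A_k}$ be the supremum of $\sum_I|P(I)-Q(I)|$ over partitions into at most $k$ intervals.

\begin{theorem}[Two-Sample Testing]\label{thm:two}
Let $k\ge2$, and suppose that we can sample two unknown distributions $P$ and $Q$. The following bounds hold for success probability $2/3$.
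\begin{enumerate}
\item \emph{\cite[Theorem 1]{CDVV14}} On a domain of $k$ points, and for $\zeta\in(0,1/2]$, distinguishing $P=Q$ from $\tv(P,Q)\ge\zeta$ takes $\Theta(k^{2/3}\zeta^{-4/3}+k^{1/2}\zeta^{-2})$ samples.
\item \emph{\cite[Theorem 1]{DKN15}} For arbitrary distributions on an interval, and for $\zeta$ below an absolute constant, distinguishing $P=Q$ from $\|P-Q\|_{\mathcal A_k}\ge\zeta$ takes $\Theta(k^{4/5}\zeta^{-6/5}+k^{1/2}\zeta^{-2})$ samples.
\item \emph{\cite{VV11}} On a domain of $k$ points, $O(k/\log k)$ samples suffice to estimate $\tv(P,Q)$ to any fixed additive accuracy.
\end{enumerate}
\end{theorem}

\section{Sample Complexity of Testing and Auditing}\label{sec:main}

\subsection{A Characterization via Local VC Dimension}

The full statement allows any ratio between $\beta$ and $\alpha$.

\begin{theorem}[Sample Complexity]\label{thm:main}
Let $\K$ be a valid class, let $0\le\beta<\alpha\le1$, and put $\eps=\alpha-\beta$.
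\begin{enumerate}
\item We have
\[
\ntest_\K(\alpha,\beta)\lesssim\frac{d_\alpha\Lambda_\alpha^3}{\eps^2}
\qquad\text{and}\qquad
\naud_\K(\alpha,\beta)\lesssim\frac{d_\eps\Lambda_\eps^2}{\eps^2}.
\]
Both bounds are $O(d/\eps^2)$.
\item If $\alpha\le1/8$, then
\[
\ntest_\K(\alpha,\beta)\gtrsim\Bigl(\frac\beta\alpha\Bigr)^3\frac{d_\alpha}{\eps^2\log(2d_\alpha)}
\qquad\text{and}\qquad
\naud_\K(\alpha,\beta)\gtrsim\Bigl(\frac\beta\alpha\Bigr)^3\frac{d_\eps}{\eps^2\log(2d_\eps)}.
\]
\end{enumerate}
\end{theorem}

\subsection{The Upper Bounds}

We begin by showing that $\cdl_\K$ bounds the gain of a post-processing on any single interval. The argument adapts the truncation step in the proof of \cite[Lemma 5.6]{GSTT25}.

\begin{lemma}[Restriction to an Interval]\label{lem:restrict}
Let $S\in\thr(\K)$, let $u\in(0,1]$, and let $I$ be an interval.
\begin{enumerate}
\item If $I\subseteq[0,u)$, then $\E[\one_{S\cap I}(p)(y-u)]\le\cdl_\K(J)$.
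\item If $I\subseteq[u,1]$, then $\E[\one_{I\setminus S}(p)(u-y)]\le\cdl_\K(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, call a set $A$ \emph{good} if $\E[\one_A(p)(y-u)]\le\cdl_\K(J)/2$. The empty set is good. By bounded convergence, so is the union of an increasing sequence of good sets.

Let $a\le b$ be points of $I$, so that $b<u\le1$. As $v\downarrow b$,
\[
G_J([a,1],v)\to\E[\one_{[a,b]}(p)(y-b)].
\]
If also $a\notin S$ and $b\in S$, then
\[
G_J(S^{a,b},v)\to\E[\one_{S\cap[a,b]}(p)(y-b)].
\]
Since $y-u\le y-b$, Lemmas~\ref{lem:closure} and~\ref{lem:gain} show that $[a,b]$ is good, and that $S\cap[a,b]$ is good in the second case.

Now let $A'$ be the set of points of $S\cap I$ that have a point of $I\setminus S$ to their left, and let $A''=(S\cap I)\setminus A'$. The set $A''$ is an interval. It is therefore empty or an increasing union of closed subintervals of $I$, and so it is good. Suppose that $A'$ is nonempty. Choose a nonincreasing sequence $a_i\in I\setminus S$ that is eventually at or below each point of $I\setminus S$, and a nondecreasing sequence $b_i\in S\cap I$ that is eventually at or above each point of $S\cap I$. Then $a_i<b_i$ for large $i$, and the sets $S\cap[a_i,b_i]$ increase to $A'$. Thus $A'$ is good. Adding the bounds for $A'$ and $A''$ proves item 1.

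For item 2, call $A$ good if $\E[\one_A(p)(u-y)]\le\cdl_\K(J)/2$. Let $a\le b$ be points of $I$, so that $a\ge u>0$. As $c\downarrow b$, with $[c,1]=\emptyset$ for $c>1$,
\[
G_J([c,1],a)\to\E[\one_{[a,b]}(p)(a-y)].
\]
If also $a\notin S$ and $b\in S$, then
\[
G_J(S^{a,b},a)=\E[\one_{[a,b]\setminus S}(p)(a-y)].
\]
Since $u-y\le a-y$, the sets $[a,b]$ and $[a,b]\setminus S$ are good in the respective cases. The points of $I\setminus S$ that have a point of $S\cap I$ to their right form either the empty set or the increasing union of the sets $[a_i,b_i]\setminus S$, with $a_i,b_i$ chosen as above. The other points of $I\setminus S$ form an interval. Both sets are good, and item 2 follows.
\end{proof}

\paragraph{Dyadic shells.} Fix a scale $w\in(0,1]$ and put $L=\Lambda_w-1$. By the definition of $\Lambda_w$ and Lemma~\ref{lem:closure},
\begin{equation}\label{eq:L}
d\le2^Ld_w\qquad\text{and}\qquad 2^L\le2d/d_w\le4/w.
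\end{equation}
Set $w_0=0$, $w_j=2^{j-1}w$ for $1\le j\le L$, and $w_{L+1}=\infty$. Given $S\in\thr(\K)$ and $v\in(0,1]$, define for $0\le j\le L$
\begin{align*}
I_j^-&=[v-w_{j+1},\,v-w_j)\cap[0,1], & A_j^-&=S\cap I_j^-,\\
I_j^+&=[v+w_j,\,v+w_{j+1})\cap[0,1], & A_j^+&=I_j^+\setminus S.
\end{align*}
The sets $A_j^\pm$ partition the predictions on which $S$ reverses the decision. Hence
\begin{equation}\label{eq:shells}
G_J(S,v)=\sum_{j=0}^L\Bigl(\E_J[\one_{A_j^-}(p)(y-v)]+\E_J[\one_{A_j^+}(p)(v-y)]\Bigr).
\end{equation}
We measure how far these reversals lie from the threshold by
\[
R_J(S,v)=\sum_{j=0}^Lw_j\bigl(\mu(A_j^-)+\mu(A_j^+)\bigr).
\]
The next two lemmas show that a large value of $R_J$ forces a small gain, and that a small value of $R_J$ forces a small sampling error.

\begin{lemma}[Distant Reversals Are Costly]\label{lem:margin}
For all $S\in\thr(\K)$ and $v\in(0,1]$,
\[
G_J(S,v)+R_J(S,v)\le\min\bigl\{\ece(J),\ 2\Lambda_w\cdl_\K(J)\bigr\}.
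\]
\end{lemma}

\begin{proof}
By \eqref{eq:shells}, the left side equals
\[
\sum_{j=0}^L\Bigl(\E\bigl[\one_{A_j^-}(p)\,(y-(v-w_j))\bigr]+\E\bigl[\one_{A_j^+}(p)\,((v+w_j)-y)\bigr]\Bigr).
\]
There are $2\Lambda_w$ expectations here. Those with an empty shell vanish. Each of the others is at most $\cdl_\K(J)$, by Lemma~\ref{lem:restrict} with $u=v-w_j$ or $u=v+w_j$. This gives the second bound.

For the first bound, note that $p<v-w_j$ on $A_j^-$ and $p\ge v+w_j$ on $A_j^+$. The sum is thus at most $\sum_j(\Delta_J(A_j^-)-\Delta_J(A_j^+))$. Since the sets are disjoint, this is at most $\ece(J)$.
\end{proof}

\begin{lemma}[Localized Uniform Convergence]\label{lem:uc}
Let $\lambda\in(0,w/8]$ and $\nu,\delta\in(0,1/2]$. Suppose that
\[
n\ge C\,\frac{d_w(\Lambda_w+\log(1/\nu))+\log(1/\delta)}{\lambda^2\nu}
\]
for a large enough absolute constant $C$. With probability at least $1-\delta$, all $S\in\thr(\K)$ and $v\in(0,1]$ satisfy
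\[
\bigl|G_{\hJ}(S,v)-G_J(S,v)\bigr|\le\frac{2\lambda}{w}R_J(S,v)+\lambda+2\Lambda_w\lambda\nu.
\]
\end{lemma}

\begin{proof}
For $j<L$, let $\mathcal I_j$ be the family of subintervals of $[0,1]$ of length at most $2^jw$. Let $\mathcal I_L$ contain all subintervals. Whatever $v$ is, we have $I_j^\pm\in\mathcal I_j$. Consider the classes
\[
\{S\cap I: S\in\thr(\K),\ I\in\mathcal I_j\}
\qquad\text{and}\qquad
\{I\setminus S: S\in\thr(\K),\ I\in\mathcal I_j\}.
\]
Suppose that one of them shatters a finite set $X$. Then $X$ lies in a member of $\mathcal I_j$. Any pattern that includes both extreme points of $X$ is realized with $I\supseteq X$, so the remaining points are shattered by $\thr(\K)$. By Lemma~\ref{lem:closure} for $j<L$, and by \eqref{eq:L} for $j=L$, both classes have VC dimension at most $2^jd_w+2$.

Taking the product of each set with the label $\{0\}$ or the label $\{1\}$ gives four classes on $[0,1]\times\{0,1\}$ for each $j$. Apply Theorem~\ref{thm:lls} to each with the parameters $2^j\lambda$, $2^{-j}\nu$ and $2^{-j-3}\delta$. The first parameter is at most $1/2$ by \eqref{eq:L}. The required sample size is of order
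\[
\frac{2^jd_w\log(2^j/\nu)+\log(2^{j+3}/\delta)}{2^j\lambda^2\nu},
\]
which our assumption on $n$ covers. The failure probabilities sum to at most $\delta$. Outside the failure events, each $A=A_j^\pm$ and each $b\in\{0,1\}$ satisfy
\[
\bigl|\hJ(A\times\{b\})-J(A\times\{b\})\bigr|\le2^j\lambda\,\mu(A)+\lambda\nu.
\]
We have $\E_J[\one_A(p)(y-v)]=(1-v)J(A\times\{1\})-vJ(A\times\{0\})$, so the same bound holds for the sampling error of the term of \eqref{eq:shells} belonging to $A$. Sum over the $2\Lambda_w$ terms, using $\mu(A_0^-)+\mu(A_0^+)\le1$ and $2^j=2w_j/w$ for $1\le j\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Upper Bounds]
For both tasks, the algorithm accepts exactly when $\cdl_\K(\hJ)\le\beta+3\eps/4$.

If $\cdl_\K(J)>\alpha$, fix $S\in\thr(\K)$ and $v$ with $2G_J(S,v)>\alpha$. By Hoeffding's inequality, $O(1/\eps^2)$ samples ensure that $2G_{\hJ}(S,v)>\alpha-\eps/4$ with probability at least $2/3$. The algorithm then rejects. It remains to check the two acceptance conditions. We suppress the arguments $(S,v)$.

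\emph{Testing.} Suppose that $\cdl_\K(J)\le\beta$. Apply Lemma~\ref{lem:uc} with $w=\alpha$, $\lambda=\eps/(16\Lambda_\alpha)$, $\nu=1/2$ and $\delta=1/3$. This takes $O(d_\alpha\Lambda_\alpha^3/\eps^2)$ samples. Put $t=2\lambda/\alpha\le1$. On the event of that lemma, Lemma~\ref{lem:margin} gives, for all $S$ and $v$,
\[
G_{\hJ}\le(1-t)G_J+t(G_J+R_J)+2\Lambda_\alpha\lambda
\le\frac\beta2+2t\Lambda_\alpha\alpha+2\Lambda_\alpha\lambda
=\frac\beta2+\frac{3\eps}8.
\]
By Lemma~\ref{lem:gain}, the algorithm accepts.

\emph{Auditing.} Suppose that $\ece(J)\le\beta/2$. Apply Lemma~\ref{lem:uc} with $w=\eps$, $\lambda=\eps/8$, $\nu=1/(2\Lambda_\eps)$ and $\delta=1/3$. This takes $O(d_\eps\Lambda_\eps^2/\eps^2)$ samples. On the event of that lemma, Lemma~\ref{lem:margin} gives
\[
G_{\hJ}\le G_J+\frac14R_J+\frac\eps4\le\frac\beta2+\frac\eps4
\]
for all $S$ and $v$, and the algorithm accepts.

Finally, $(2+\log_2x)^3=O(x)$ for $x\ge1$, so $d_w\Lambda_w^3=O(d)$ for every $w$.
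\end{proof}

\subsection{The Lower Bounds}

A single prediction value already forces the usual dependence on $\eps$.

\begin{lemma}\label{lem:coin}
For every valid $\K$ and all $0\le\beta<\alpha\le1/8$, we have $\naud_\K(\alpha,\beta)\gtrsim1/\eps^2$, where $\eps=\alpha-\beta$.
\end{lemma}

\begin{proof}
Let $p=1/2$ always, and let $y\sim\Ber(q)$. If $q=(1+\beta)/2$, then $\ece=\beta/2$. If $q=(1+\beta)/2+\eps$, then taking $S=[0,1]$ and $v\downarrow1/2$ gives $\cdl_\K\ge\beta+2\eps>\alpha$. Both biases lie in $[1/2,5/8]$, so distinguishing the two coins takes $\Omega(1/\eps^2)$ tosses.
\end{proof}

To gain the dimension factor, we use priors with matching moments. This method goes back to \cite{LNS99,CL11}, and it is applied to discrete distributions in \cite{WY16,JHW18,CJKL22}. We need a pair of priors whose first absolute moments are far apart and whose variance is bounded. Appendix~\ref{app:priors} gives an explicit construction.

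\begin{lemma}[Matching Moments]\label{lem:priors}
Let $m\ge5$ be odd and let $\rho\in(0,1/2]$. There are finitely supported distributions $\pi_0,\pi_1$ on $[-3m/\rho,3m/\rho]$ whose first $m$ moments agree, such that
\[
\E_{\pi_0}|u|\le\frac{3\rho}2,\qquad
\pi_1(\{1\})\ge0.42,\qquad
\E[u^2]\le3,\qquad
\E[u^4]\le\frac{41m}{\rho^2}.
\]
The last two bounds hold under both distributions.
\end{lemma}

A point with parameter $u$ will carry the labels $1$ and $0$ with masses proportional to $(1+\gamma u)^2$ and $(1-\gamma u)^2$. These masses are nonnegative for every real $u$, and their difference is linear in $u$. This choice lets one argument cover both small and constant $\eps$.

\begin{lemma}[Indistinguishability]\label{lem:poisson}
Let $\lambda,\gamma>0$, and let $F_u$ be the law of two independent Poisson variables with means $\lambda(1+\gamma u)^2/2$ and $\lambda(1-\gamma u)^2/2$. If $\lambda\le\rho^2/(400\gamma^2m)$, then the priors of Lemma~\ref{lem:priors} satisfy
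\[
\tv\bigl(\E_{u\sim\pi_0}F_u,\ \E_{u\sim\pi_1}F_u\bigr)\le e^{-m/2}.
\]
\end{lemma}

\begin{proof}
Write $a$ and $b$ for the two means. Each probability $F_u(i,j)=e^{-a-b}a^ib^j/(i!\,j!)$ is an entire function of $u$. For complex $u$, the identity $|z^2|-\operatorname{Re}(z^2)=2(\operatorname{Im}z)^2$ gives
\[
\sum_{i,j}|F_u(i,j)|=\exp\bigl(|a|-\operatorname{Re}a+|b|-\operatorname{Re}b\bigr)=\exp\bigl(2\lambda\gamma^2(\operatorname{Im}u)^2\bigr).
\]
Expand $F_u(i,j)=\sum_{l\ge0}c_l(i,j)u^l$, and put $B=3m/\rho$. Cauchy's formula on the circle $|u|=2B$, summed over $i$ and $j$, yields
\[
\sum_{i,j}|c_l(i,j)|\le(2B)^{-l}e^{8\lambda\gamma^2B^2}\le(2B)^{-l}e^{0.18m}.
\]
The $l$-th moments of the priors agree for $l\le m$, and they differ by at most $2B^l$ for $l>m$. The total variation distance is therefore at most $\sum_{l>m}2^{-l}e^{0.18m}=2^{-m}e^{0.18m}\le e^{-m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Lower Bounds]
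We may assume that $\beta>0$. Put $\xi=\beta/\alpha$ and $\eta=\xi\eps$, and note that $\eta\le\min\{\beta,\eps\}$. Let
\[
w=\beta/8=\xi\alpha/8\quad\text{for testing},\qquad w=\eta/16=\xi\eps/16\quad\text{for auditing}.
\]
We show that an algorithm for the corresponding task must use
\begin{equation}\label{eq:goal}
n\gtrsim\frac{\xi^2d_w}{\eps^2\log(2d_w)}
\end{equation}
samples. This suffices, since Lemma~\ref{lem:closure} gives $\xi d_\alpha\lesssim d_w\le d_\alpha$ in the first case and $\xi d_\eps\lesssim d_w\le d_\eps$ in the second. By Lemma~\ref{lem:coin}, we may assume that $\xi^2d_w/\log(2d_w)\ge C_0$ for an absolute constant $C_0$ of our choice.

\emph{The distributions.} Let $N=d_w-1$. By Lemma~\ref{lem:closure}, there is a shattered set consisting of the point $1/2$ and points $x_1,\dots,x_N\in[1/2-w,1/2)$. Let $m$ be the least odd integer with $m\ge2\ln(100N)$, and let $\rho=10^{-4}\xi$. Take the priors of Lemma~\ref{lem:priors}, and let $\sigma^2\le3$ be their common second moment. Set
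\[
\gamma=4\eps,\qquad\tau=\beta-\frac\eta2,\qquad\theta=\frac{1-\tau}{1+\gamma^2\sigma^2}.
\]
Then $\gamma\le1/2$, $\beta/2\le\tau\le1/8$ and $1/2\le\theta\le1$. For $u\in\R^N$, define a measure $\widetilde J_u$ by
\[
\widetilde J_u(1/2,1)=\tau,\qquad
\widetilde J_u(x_i,1)=\frac{\theta(1+\gamma u_i)^2}{2N},\qquad
\widetilde J_u(x_i,0)=\frac{\theta(1-\gamma u_i)^2}{2N}.
\]
Let $Z$ be its total mass, and let $J_u=\widetilde J_u/Z$. Under $\widetilde J_u$, the prediction $x_i$ has mass $\mu_i=\theta(1+\gamma^2u_i^2)/N$, and
\begin{equation}\label{eq:ei}
\int\one[p=x_i](y-v)\,d\widetilde J_u=e_i+\mu_i\Bigl(\frac12-v\Bigr),\qquad\text{where }e_i=\frac{\theta\gamma u_i}{N}.
\end{equation}

Under hypothesis $b\in\{0,1\}$, the coordinates of $u$ are independent draws from $\pi_b$. Call $u$ \emph{typical} if $|\frac1N\sum_iu_i^2-\sigma^2|\le1/4$ and, in addition,
\[
\frac1N\sum_i|u_i|\le150\rho\quad\text{if }b=0,\qquad\qquad |\{i:u_i=1\}|\ge0.4N\quad\text{if }b=1.
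\]
By Chebyshev's inequality, the condition on the second moment fails with probability at most $16\cdot41m/(\rho^2N)$, which is at most $0.01$ for large $C_0$. The additional condition also fails with probability at most $0.01$. This follows from Markov's inequality if $b=0$, and from Hoeffding's inequality, for large $C_0$, if $b=1$.

A typical $u$ has $|Z-1|=\theta\gamma^2|\frac1N\sum_iu_i^2-\sigma^2|\le4\eps^2\le\eps/2$. Since $\beta\eps=\alpha\eta$ and $\alpha\le1/8$, it follows that
\begin{equation}\label{eq:Z}
Z\beta\ge\beta-\frac\eta{16}=\tau+\frac{7\eta}{16},\qquad
Z\alpha\le\alpha+\frac\eps{16},\qquad
\frac{15}{16}\le Z\le2.
\end{equation}

\emph{Typical instances with $b=1$ must be rejected.} Choose $S\in\thr(\K)$ that contains $1/2$ and contains exactly those $x_i$ with $u_i=1$. Letting $v\downarrow1/2$ in Lemma~\ref{lem:gain},
\[
Z\cdot\cdl_\K(J_u)\ge\tau+2\sum_{i:u_i=1}e_i\ge\tau+0.8\,\theta\gamma\ge\Bigl(\beta-\frac\eps2\Bigr)+1.6\,\eps=\alpha+0.1\,\eps.
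\]
By \eqref{eq:Z}, $\cdl_\K(J_u)>\alpha$.

\emph{Typical instances with $b=0$ must be accepted.} Here $2\sum_i|e_i|\le1200\,\eps\rho\le\eta/8$. For auditing we have $w=\eta/16$. Using \eqref{eq:ei} with $v=x_i$, and then \eqref{eq:Z},
\[
2Z\cdot\ece(J_u)=\tau+2\sum_i\Bigl|e_i+\mu_i\Bigl(\frac12-x_i\Bigr)\Bigr|\le\tau+\frac\eta8+2wZ\le\tau+\frac{3\eta}8\le Z\beta.
\]

For testing we have $w=\beta/8$, and we bound $Z\cdot G_{J_u}(S,v)$ for arbitrary $S$ and $v$. The point $x_i$ contributes the quantity \eqref{eq:ei} times a coefficient. The coefficient lies in $\{0,1\}$ if $x_i<v$, and in $\{-1,0\}$ otherwise.
\begin{itemize}
\item If $v>1/2$, each $x_i$ contributes at most $|e_i|$, and the atom at $1/2$ contributes at most $\tau/2$.
\item If $v\le1/2$, the atom at $1/2$ contributes at most $0$. A point $x_i\ge v$ contributes at most $|e_i|$. A point $x_i<v$ contributes at most $|e_i|+\mu_iw$, because then $1/2-v\le w$.
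\end{itemize}
Since $2wZ\le\beta/2\le\tau$, we conclude that
\[
Z\cdot\cdl_\K(J_u)\le\max\{\tau,2wZ\}+2\sum_i|e_i|\le\tau+\frac\eta8\le Z\beta.
\]

\emph{Distinguishing the hypotheses.} Suppose that the task can be solved with $n\ge1$ samples. Observe a Poisson process of intensity $200n\,\widetilde J_u$. Given $u$ and the number of points, the points in random order are i.i.d.\ from $J_u$. If $u$ is typical, the expected number of points is at least $187n$, so there are at least $n$ of them with probability at least $0.99$. Running the algorithm on the first $n$ points thus identifies $b$ with probability at least $2/3-0.03$ under each hypothesis. The two laws of the process are therefore at total variation distance at least $1/3-0.06$.

Under either hypothesis, the counts at distinct predictions are independent. The count at $1/2$ has the same law under both. The pair of counts at $x_i$ has law $\E_{\pi_b}F_u$ with $\lambda=200n\theta/N$. If $\lambda\le\rho^2/(400\gamma^2m)$, then Lemma~\ref{lem:poisson} would bound the distance by $Ne^{-m/2}\le0.01$. Hence $\lambda>\rho^2/(400\gamma^2m)$, which gives \eqref{eq:goal}.
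\end{proof}

\subsection{The Worst Case}

For parity classes the logarithm in the lower bound disappears, and no tolerance is needed. We use the standard second moment argument showing that a noisy random parity looks like pure noise.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The dimension is given by \eqref{eq:dims}, and the upper bound by Theorem~\ref{thm:main}. It remains to prove the lower bound for auditors.

Let $\eps=\alpha-\beta$, $K=2^k$ and $w=\eps/8$. Put $x_i=1/2-w+iw/K$ for $0\le i<K$. For each $z\in\{0,1\}^k$, some $S_z\in\thr(\Par_k)$ contains exactly those $x_i$ with $\chi_z(i)=1$. In particular, $x_0\in S_z$.

Let $D_0$ be the uniform distribution on pairs $(i,b)\in\{0,\dots,K-1\}\times\{\pm1\}$. For $z\ne0$, let $D_z$ have density $1+8\eps b\chi_z(i)$ with respect to $D_0$. We turn a pair $(i,b)$ into a pair $(p,y)$ as follows. With probability $\tau=\beta/(2(1-x_0))\le1/8$, output $(x_0,1)$. Otherwise output $p=x_i$ and $y\sim\Ber(x_i+b/4)$. Let $J_z$ be the image of $D_z$ under this procedure.

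We have $\ece(J_0)=\tau(1-x_0)=\beta/2$. For $z\ne0$, half of the points $x_i$ lie in $S_z$, so
\[
G_{J_z}(S_z,1/2)\ge\Delta_{J_z}(S_z)-w=\frac\beta2+(1-\tau)\eps-\frac\eps8\ge\frac\beta2+\frac{3\eps}4.
\]
Thus $\cdl_{\Par_k}(J_z)>\alpha$. If an auditor uses $n$ samples, the uniform mixture of the $D_z^n$ with $z\ne0$ must be at total variation distance at least $1/3$ from $D_0^n$. Its $\chi^2$-divergence from $D_0^n$ is then at least $4/9$.

In $L^2(D_0)$, the densities of $D_z$ and $D_{z'}$ have inner product $1+64\eps^2\one[z=z']$ for $z,z'\ne0$. The divergence therefore equals $((1+64\eps^2)^n-1)/(K-1)$. Hence
\[
e^{64\eps^2n}\ge\frac59+\frac49K\ge K^{4/9},
\]
which gives $n\gtrsim k/\eps^2$.
\end{proof}

\section{Auditing Without Tolerance}\label{sec:zero}

We now take $\beta=0$. Lower bounds for this case apply to testers and auditors with any $\beta$.

\begin{theorem}[No Tolerance]\label{thm:zero}
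Let $0<\alpha\le1/8$.
\begin{enumerate}
\item Every valid class satisfies
\[
\naud_\K(\alpha,0)\gtrsim\frac{d_\alpha^{2/3}}{\alpha^{4/3}}+\frac{d_\alpha^{1/2}}{\alpha^2}.
\]
In particular, $\naud_\K(1/8,0)\gtrsim d^{2/3}$.
\item For all $k\ge1$ and $h\le1/k$,
\[
\naud_{\Hist_{k,h}}(\alpha,0)\lesssim\Bigl(\frac{k^{2/3}}{\alpha^{4/3}}+\frac{k^{1/2}}{\alpha^2}\Bigr)\log\frac1\alpha.
\]
For $h\le\alpha/k$, this matches item 1 up to the factor $\log(1/\alpha)$.
\item If $\alpha$ is below an absolute constant, then for all $r\ge1$,
\[
\naud_{\M_r}(\alpha,0)=\Theta\Bigl(\frac{r^{4/5}}{\alpha^{6/5}}+\frac{r^{1/2}}{\alpha^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Reductions to and From Two-Sample Testing}

The first reduction below is in the spirit of \cite{LHHD23}. The second goes in the opposite direction, and it works inside a window of width proportional to $\alpha$.

\begin{lemma}\label{lem:reduce}
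Let $\K$ be valid and let $0<\alpha\le1/8$.
\begin{enumerate}
\item One sample from $J$ can be converted into a sample from either of two distributions $P,Q$ on $[0,1]\cup\{2\}$, where $P(A)-Q(A)=\Delta_J(A)$ for all Borel $A\subseteq[0,1]$. We have $\tv(P,Q)\le\ece(J)$. If $\cdl_\K(J)>\alpha$, then $|\Delta_J(S)|>\alpha/4$ for some $S\in\thr(\K)$.
\item Let $P,Q$ be distributions on $[1/2-\alpha/8,1/2]$. One sample from each can be converted into a sample from a distribution $J$ with the following properties. If $P=Q$, then $\ece(J)=0$. If $P(S)-Q(S)\ge4\alpha$ for some $S\in\thr(\K)$, then $\cdl_\K(J)>\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, draw $(p,y)\sim J$. To sample from $P$, output $p$ with probability $y(1-p)$, and output $2$ otherwise. To sample from $Q$, use the probability $(1-y)p$ instead. The two probabilities differ by $y-p$, which proves the identity. By passing to complements, the supremum defining $\tv(P,Q)$ can be taken over sets that omit $2$, so it is at most $\ece(J)$. If $\cdl_\K(J)>\alpha$, Lemma~\ref{lem:gain} gives $\Delta_J(S)-\Delta_J([v,1])>\alpha/2$ for some $S\in\thr(\K)$ and some $v$. Since $[v,1]\in\thr(\K)$ too, the last claim follows.

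For item 2, toss a fair coin. On tails, draw $p\sim Q$ and output $(p,0)$. On heads, draw $p\sim P$, output $(p,1)$ with probability $p/(1-p)$, and otherwise replace this pair by $(0,0)$. If $P=Q$, the odds of the label $1$ given any prediction $p$ are $p/(1-p)$, so $J$ is calibrated.

In general, a replacement occurs with probability at most $\alpha/4$, since $(1-2p)/(1-p)\le\alpha/2$ on the window. A replacement changes $\one_S(p)(y-1/2)$ by at most $1$. Hence
\[
\lim_{v\downarrow1/2}G_J(S,v)=\E_J\Bigl[\one_S(p)\Bigl(y-\frac12\Bigr)\Bigr]\ge\frac{P(S)-Q(S)}4-\frac\alpha4.
\]
If $P(S)-Q(S)\ge4\alpha$, this gives $\cdl_\K(J)\ge3\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}, Items 1 and 3]
By Lemma~\ref{lem:closure}, the window $[1/2-\alpha/8,1/2]$ contains a shattered set $X$ with $|X|\ge d_\alpha/8$. If $|X|=1$, item 1 follows from Lemma~\ref{lem:coin}. Otherwise, consider distributions $P,Q$ on $X$. They satisfy $\tv(P,Q)=P(S)-Q(S)$ for some $S\in\thr(\K)$. By Lemma~\ref{lem:reduce}, an auditor distinguishes $P=Q$ from $\tv(P,Q)\ge4\alpha$. Item 1 now follows from Theorem~\ref{thm:two}(1).

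For the lower bound in item 3, let $P,Q$ be distributions on the same window with $\|P-Q\|_{\mathcal A_{2r}}\ge9\alpha$. Take a partition into at most $2r$ intervals with $\sum_I|P(I)-Q(I)|\ge8\alpha$. Let $S$ be the union of the parts with $P(I)>Q(I)$. Then $P(S)-Q(S)\ge4\alpha$. After adjacent parts are merged, $S$ is a union of at most $r$ intervals, so $\one_S\in\M_r$. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:two}(2) give the bound.

For the upper bound in item 3, form $P$ and $Q$ from $J$ as in Lemma~\ref{lem:reduce}, and view them as distributions on $[0,2]$. They are equal if $J$ is calibrated. If $\cdl_{\M_r}(J)>\alpha$, they differ by more than $\alpha/4$ on a union of at most $r$ intervals, and so $\|P-Q\|_{\mathcal A_{2r+1}}>\alpha/4$. Apply Theorem~\ref{thm:two}(2).
\end{proof}

\subsection{Histogram Post-Processings}

For a fixed set of bins, item 2 would follow directly from Theorem~\ref{thm:two}(1). However, a valid class contains every shift of the bins, and a tiny shift may move much of the mass of $\mu$. We use a small sample to produce a short list of candidate shifts.

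\begin{proof}[Proof of Theorem~\ref{thm:zero}, Item 2]
Form $P$ and $Q$ from $J$ as in Lemma~\ref{lem:reduce}. The auditor takes three steps, each with fresh samples, and accepts if none of them rejects.
\begin{enumerate}
\item Estimate $\Delta_J(I)=P(I)-Q(I)$ to within $\alpha/48$ for all intervals $I\subseteq[0,1]$ at once, with failure probability $0.01$. By uniform convergence for intervals, this takes $O(1/\alpha^2)$ samples. Reject if some estimate exceeds $\alpha/24$ in absolute value.
\item Draw $m=\lceil2400/\alpha\rceil$ predictions $z_1,\dots,z_m$ from $\mu$. For each pair $(i,j)$, cut $\R$ into the cells $[z_i+lh,\,z_i+(l+1)h)$ with $l\in\mathbb Z$. Take the cell containing $z_j$ and the $k$ cells on each side of it, and intersect each of them with $[0,1]$. Put the rest of $[0,1]\cup\{2\}$ into one further part. This defines a partition $\Pi_{ij}$ with at most $2k+2$ parts.
\item For each $\Pi_{ij}$, run the test of Theorem~\ref{thm:two}(1) with $\zeta=\alpha/24$ on the distributions that $P$ and $Q$ induce on its parts. Use majority votes to reduce each failure probability to $0.01/m^2$. All partitions share the same samples. Reject if any test rejects.
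\end{enumerate}
The sample size is as claimed. A calibrated $J$ has $P=Q$, so it is accepted with probability at least $0.98$.

Suppose that $\cdl_{\Hist_{k,h}}(J)>\alpha$, and fix $S\in\thr(\Hist_{k,h})$ with $|\Delta_J(S)|>\alpha/4$. The set $S$ is a disjoint union of at most two intervals and a set $S'\cap[0,1]$. Here $S'\subseteq\R$ is a union of cells $[s+lh,\,s+(l+1)h)$, for some $s\in\R$ and some of the indices $0<l<k-1$. If one of the two intervals has $|\Delta_J|>\alpha/12$, then step 1 rejects with probability at least $0.99$.

Otherwise $\mu(S')\ge|\Delta_J(S')|>\alpha/12$. Let $\phi(p)\in[0,h)$ be the residue of $p-s$ modulo $h$, and choose $i$ to minimize $\phi(z_i)$. By exchangeability, the set $\{p:\phi(p)<\phi(z_i)\}$ has expected $\mu$-mass at most $1/(m+1)$. With probability at least $0.98$, its mass is at most $\alpha/24$ and some $z_j$ lies in $S'$.

On this event, consider $S''=S'+\phi(z_i)$. It agrees with $S'$ at every $p$ with $\phi(p)\ge\phi(z_i)$. Hence $|\Delta_J(S'')|>\alpha/24$ and $z_j\in S''$. The set $S''$ is a union of cells of the grid through $z_i$, and these lie among $k$ consecutive cells. So $S''\cap[0,1]$ is a union of parts of $\Pi_{ij}$. The distributions induced on $\Pi_{ij}$ are therefore at distance more than $\alpha/24$, and step 3 rejects with probability at least $0.99$.
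\end{proof}

\begin{remark}[The logarithm in the lower bound is needed]
Fix $\alpha=1/8$. In step 3, replace the test by the estimator of Theorem~\ref{thm:two}(3) with accuracy $\alpha/100$, and reject if some estimate exceeds $\alpha/40$. The rejection analysis is unchanged. Since $\tv(P,Q)\le\ece(J)$, the algorithm now accepts with probability at least $0.98$ whenever $\ece(J)\le\alpha/100$. Together with Theorem~\ref{thm:main}, this gives $\naud_{\Hist_k}(1/8,1/400)=\Theta(k/\log k)$ for $k\ge2$. So the factor $\log(2d_\eps)$ cannot be removed from that theorem.
\end{remark}

\begin{corollary}[All Intermediate Rates Occur]\label{cor:range}
For integers $1\le k\le D$, the class $\K=\Hist_D\cup\Par_k$ is valid, has $d=\Theta(D)$, and satisfies $\naud_\K(1/8,0)=\Theta(D^{2/3}+k)$.
\end{corollary}

\begin{proof}
A union of two valid classes is valid. Its VC dimension is at least the larger of the two dimensions, and at most their sum plus one. We have $\cdl_\K=\max\{\cdl_{\Hist_D},\cdl_{\Par_k}\}$. An auditor for $\K$ is therefore an auditor for each of the two classes. Conversely, running amplified auditors for both classes gives an auditor for $\K$. By Theorems~\ref{thm:zero} and~\ref{thm:worst}, the two complexities are $\Theta(D^{2/3})$ and $\Theta(k)$.
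\end{proof}

\begin{thebibliography}{BHNU26}

\bibitem[BDF26]{BDF26} M.~Bun, R.~Desai, and R.~Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

\bibitem[BFH21]{BFH21} E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{STOC}, 2021.

\bibitem[BHNU26]{BHNU26} K.~Bairaktari, L.~Hu, H.~L. Nguyen, and J.~Ullman. Testable and actionable calibration for full swap regret. arXiv:2605.17749, 2026.

\bibitem[CDVV14]{CDVV14} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014. arXiv:1308.3946.

\bibitem[CJKL22]{CJKL22} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022.

\bibitem[CL11]{CL11} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2), 2011.

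\bibitem[DKN15]{DKN15} I.~Diakonikolas, D.~M. Kane, and V.~Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. In \emph{FOCS}, 2015. arXiv:1508.05538.

\bibitem[GSTT25]{GSTT25} P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala. Efficient calibration for decision making. arXiv:2511.13699, 2025.

\bibitem[HW24]{HW24} L.~Hu and Y.~Wu. Calibration error for decision making. arXiv:2404.13503. Conference version in \emph{FOCS}, 2024.

\bibitem[JHW18]{JHW18} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 64(10), 2018.

\bibitem[KLST23]{KLST23} R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.

\bibitem[LHHD23]{LHHD23} D.~Lee, X.~Huang, H.~Hassani, and E.~Dobriban. T-Cal: An optimal test for the calibration of predictive models. \emph{Journal of Machine Learning Research}, 24, 2023.

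\bibitem[LLS01]{LLS01} Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.

\bibitem[LNS99]{LNS99} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[RSB+25]{RSB25} R.~Rossellini, J.~A. Soloff, R.~F. Barber, Z.~Ren, and R.~Willett. Can a calibration metric be both testable and actionable? In \emph{COLT}, 2025.

\bibitem[VV11]{VV11} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.

\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.

\end{thebibliography}

\appendix

\section{Additional Proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

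For $\kappa\in\K$, $v\in\R$ and $v'\in(0,1]$, we have
\begin{equation}\label{eq:level}
\{p:\kappa(p)\ge v\}=\{p:\kappa_{0,v'-v}(p)\ge v'\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
For item 1, apply \eqref{eq:level} to the identity, with $v'=1/2$ and with $v=2$ or $v=a$.

For item 2, observe that
\[
(\kappa_{a,0})_{-a,0}(p)=\kappa(\max\{p,a\}),\qquad(\kappa_{b-1,0})_{1-b,0}(p)=\kappa(\min\{p,b\}).
\]
So $\K$ contains $p\mapsto\kappa([p]_a^b)$. If $S$ is the threshold set of $\kappa$, the threshold set of this function is $\{p:[p]_a^b\in S\}$. This equals $S^{a,b}$ when $a\notin S$ and $b\in S$.

Item 3 holds because $\kappa_{-s,0}(x+s)=\kappa(x)$ for $x\in X$. For item 4, singletons are shattered by item 1. A shattered set of diameter at most $w'$ splits into at most $\lceil w'/w\rceil$ shattered sets of diameter at most $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
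By \cite[Corollary 3.6]{GSTT25}, the supremum defining $\cdl_\K$ is unchanged if $\ell$ ranges only over the losses $\ell_v^+(p,y)=(1-2\cdot\one[p\ge v])(y-v)$ with $v\in[0,1]$. The loss $\ell_0^+$ does not depend on $p$ and can be dropped. For $v\in(0,1]$,
\[
\E\bigl[\ell_v^+(p,y)-\ell_v^+(\kappa(p),y)\bigr]=2G_J(\{\kappa\ge v\},v).
\]
By \eqref{eq:level}, the sets $\{\kappa\ge v\}$ with $\kappa\in\K$ are exactly the members of $\thr(\K)$. This proves the formula.

The function $c(p)=\one_S(p)-\one[p\ge v]$ satisfies $c(p)(p-v)\le0$ and $|c(p)|\le1$. Hence $G_J(S,v)\le\E[c(p)(y-p)]\le\ece(J)$, and the middle term equals $\Delta_J(S)-\Delta_J([v,1])$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:priors}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
We interpolate at Chebyshev nodes and damp the weights by a Fej\'er kernel. Put $M=3m$ and $t=\rho/M$, and define
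\[
T(x)=\sin(M\arcsin x),\qquad W(x)=\Bigl(\frac{\sin(m\arcsin x)}{mx}\Bigr)^2.
\]
Since $m$ is odd, $T$ is an odd polynomial of degree $M$, and $W$ is an even polynomial of degree $2m-2$ with $W(0)=1$. The roots of $T$ are $x_k=\sin(k\pi/M)$ for $|k|\le(M-1)/2$. They satisfy $|T'(x_k)|\ge M$ and $|x_k|\ge2|k|/M$. Put $u_k=x_k/t$, so that $2/\rho\le|u_k|\le3m/\rho$ for $k\ne0$.

We need two facts about $W$. First, $W(\sin\varphi)=m^{-2}\bigl|\sum_{l=0}^{m-1}e^{2\mathrm{i}l\varphi}\bigr|^2$. Summing over $\varphi=k\pi/M$ cancels all cross terms and gives $\sum_kW(x_k)=M/m=3$. Thus
\begin{equation}\label{eq:fejer}
\sum_{k\ne0}W(x_k)=2.
\end{equation}
Second, $\psi=m\arcsin t$ is at most $\pi/6$, so $W(t)\ge(\sin\psi/\psi)^2\ge9/\pi^2>8/9$.

Let $f$ be a polynomial of degree at most $m$. The product $fW$ has degree less than $M$, so Lagrange interpolation gives
\[
f(x)W(x)=\sum_k\frac{T(x)}{(x-x_k)T'(x_k)}\,f(x_k)W(x_k).
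\]
Averaging this identity at $x=t$ and $x=-t$, we obtain
\begin{equation}\label{eq:quadrature}
\frac{f(t)+f(-t)}2=\sum_kb_kf(x_k),\qquad\text{where }b_k=\frac{t\,T(t)}{(t^2-x_k^2)T'(x_k)}\cdot\frac{W(x_k)}{W(t)}.
\end{equation}
Since $|T(t)|\le Mt$, every $k\ne0$ satisfies
\[
|b_k|\le\frac{1}{u_k^2-1}\cdot\frac98\,W(x_k)\le\frac{3W(x_k)}{2u_k^2}.
\]
Combine this with \eqref{eq:fejer}, with $|u_k|\ge2/\rho$, and with $W(x_k)u_k^2\le(mt)^{-2}=9/\rho^2$. We get
\begin{equation}\label{eq:sums}
\sum_{k\ne0}|b_k|u_k^2\le3,\quad
\sum_{k\ne0}|b_k||u_k|\le\frac{3\rho}2,\quad
\sum_{k\ne0}|b_k|\le\frac{3\rho^2}4,\quad
\sum_{k\ne0}|b_k|u_k^4\le\frac{41m}{\rho^2}.
\end{equation}

Taking $f=1$ in \eqref{eq:quadrature} shows that $\sum_kb_k=1$, and hence $b_0>0$. Let $b_k^+$ and $b_k^-$ be the positive and negative parts of $b_k$, and put
\[
z=\sum_kb_k^+=1+\sum_kb_k^-\in[1,19/16].
\]
Writing $\delta_u$ for the point mass at $u$, define
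\[
\pi_0=\frac1z\sum_kb_k^+\delta_{u_k},\qquad
\pi_1=\frac1z\Bigl(\frac{\delta_1+\delta_{-1}}2+\sum_kb_k^-\delta_{u_k}\Bigr).
\]
These are probability distributions on $[-3m/\rho,3m/\rho]$. Their first $m$ moments agree, by \eqref{eq:quadrature} with $f(x)=(x/t)^l$. Since $u_0=0$, the three moment bounds for $\pi_0$ follow from \eqref{eq:sums}. The second and fourth moments of $\pi_1$ are the same, because $m\ge5$. Finally, $\pi_1(\{1\})\ge1/(2z)\ge8/19>0.42$.
\end{proof}

\section{Properties of the Example Classes}

\begin{proposition}\label{prop:classes}
The classes $\M_r$, $\Hist_{k,h}$ and $\Par_k$ are valid, and they satisfy \eqref{eq:dims} for all $w\in(0,1]$.
\end{proposition}

\begin{proof}
\emph{Validity.} The classes $\M_+$ and $\M_r$ are valid \cite{GSTT25}. It remains to consider translates of a binned function. The map $\iota(x)=\lfloor(x-s)/h\rfloor$ is nondecreasing, so $\iota([x]_0^1)=[\iota(x)]_{\iota(0)}^{\iota(1)}$. It follows that
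\[
\bigl[\iota([p+s']_0^1)\bigr]_a^b=[\iota(p+s')]_{a'}^{b'},\qquad\text{where }a'=[\iota(0)]_a^b\text{ and }b'=[\iota(1)]_a^b.
\]
A translate of a binned function with table $f$ is thus a binned function of the same width, with table $[f+t]_0^1$. If $f=g\circ\chi_z$, the new table has the same form.

\emph{Generalized monotone functions.} Unions of $r$ intervals realize every pattern on any $2r$ points. On $2r+1$ points they miss the alternating pattern that includes both ends. So $d_w=2r$.

\emph{Histograms.} By changing the table, we can write each binned function in $\Hist_{k,h}$ with $a=0$ and $b=k-1$. The points $ih$ with $0\le i<k$ and $ih\le w$ are shattered, which gives the lower bound. Conversely, take a shattered set of at least two points and of diameter at most $w$. The alternating pattern that includes its leftmost point is not realized by $\M_+$. It is therefore realized by a binned function, and the points must lie in distinct bins. A set of diameter at most $w$ meets at most $\min\{k,w/h+2\}$ bins.

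\emph{Parities.} Let $K=2^k$. With $s=0$ and $h=w/K$, the $k$ points $2^lh$ for $0\le l<k$ are shattered. So $d_w\ge k$.

For the upper bound, fix points $p_1,\dots,p_n$ and write $(p-s)/h=cp+c'$. The indices $[\lfloor cp_i+c'\rfloor]_0^{K-1}$ are determined by the signs of the affine functions $(c,c')\mapsto cp_i+c'-j$, for $1\le i\le n$ and $1\le j<K$. Fewer than $nK$ affine functions on the plane have $O(n^2K^2)$ sign patterns. There are at most $4K^3$ choices for $a$, $b$, $z$ and the threshold set of $g$. The class $\M_+$ adds at most $n+1$ further patterns. If the points are shattered, then $2^n=O(n^2K^5)$, and so $n=O(k)$.
\end{proof}

\end{document}
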